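# Convergence of strongly convex successive upper approximations to strict local minimizers of generic smooth fractional programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boufi, Fadil and Roubi proved that the cluster points of successive upper approximation methods for generalized fractional programs satisfy first order conditions. Such points can be saddles. We strengthen their conclusion for $C^2$ data, a convex set given by $C^2$ inequalities with independent active gradients, and upper approximations built from smooth, strongly convex, strict majorants. The numerators and constraints are perturbed once by an arbitrarily small random series, whose terms span a dense subspace containing the affine functions. For each prescribed feasible starting point, almost surely, the generated sequence either has no cluster point or converges linearly to a strict local minimizer of the perturbed problem. The algorithm uses no damping, injected noise or random initialization. We give an explicit bound on the convergence factor, which is almost surely exact when, for instance, a single ratio is active. Examples show that neither a random starting point nor an affine perturbation can replace the random series.

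**Mathematics Subject Classification.** 90C32, 90C26, 90C31, 90C46, 90C55.

**Keywords.** Fractional programming, successive majorization, method of centers, saddle points, genericity, rate of convergence.

## 1. Introduction

A generalized fractional program (GFP) asks for the constrained minimum of the largest of finitely many ratios. A standard approach solves a sequence of parametric subproblems, as in the Dinkelbach-type algorithm of [5] and the method of centers of [16].

These subproblems may be nonconvex, so Boufi, Fadil and Roubi [3] minimize upper approximations of them instead. Their main result, Theorem 4 of [3], says that every cluster point satisfies multiplier conditions of Fritz John form. The multipliers of the ratios may all vanish, and the point need not be a local minimizer. Convergence of the whole sequence is obtained in [3] only under convexity, and without a rate.

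Three lines of work bear on these questions.

- Whole-sequence convergence to first order points is known for semi-algebraic majorization schemes [1], and for single ratios under the Kurdyka–Łojasiewicz property [2]. Stronger first order conditions for fractional programs are reached in [2, 18].
- Linear rates are classical for Dinkelbach-type algorithms [5]. They are also classical for methods of centers, under convexity or a second order sufficient condition assumed at the limit [4, 14].
- Many smooth iterations avoid strict saddles from almost every starting point [11, 12]. The work closest to ours is that of Davis and Drusvyatskiy [6], who prove this for damped proximal point and proximal gradient methods, and locally for a damped prox-linear method. Randomized iterations are treated in [7, 19].

The arguments of [6, 11, 12] need an iteration map that is smooth near the saddle and under which null sets have null preimages. The map of [3] can fail on both counts. It depends on the current value of a maximum of ratios, so it is in general not differentiable at its fixed points. It can also send open sets into the boundary of the constraint set, even for generic data.

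We show that the algorithm of [3] nevertheless finds strict local minimizers of almost every smooth problem. We assume $C^2$ data, a regularly described convex set, and smooth, strongly convex, strict majorants. "Almost every" refers to an arbitrarily small perturbation with infinitely many independent coefficients. For any prescribed feasible starting point, Theorem 1 shows that, almost surely, a sequence having a cluster point converges linearly to a strict local minimizer. The limit satisfies the Karush–Kuhn–Tucker (KKT) conditions with strict complementarity. The theorem also bounds the convergence factor and identifies it in two general cases.

Our hypotheses are stronger than those of Theorem 4 of [3], which allows nonsmooth data. Compared with [6], we perturb the data more richly, but we treat ratios and nonconvex constraints, and need neither damping nor a random start. Undamped projected gradient and finite minimax prox-linear methods are special cases.

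The proof borrows two ideas from dynamical systems: invariant cones, and perturbation at one point of an orbit as in the Kupka–Smale theorem (see [10]). The notion of genericity is in the spirit of [9]. The step specific to GFP is Lemma 4. A ratio with a small denominator can amplify errors in the parameter and destroy the cones. We prove that majorization prevents such a ratio from determining the parameter near the limit.

Section 2 describes the problem and its perturbations, and Section 3 gives optimality conditions. Section 4 introduces the upper bounding functions. The algorithm is studied locally in Section 5, and the main theorem is proved in Section 6. Section 7 contains two counterexamples, and Section 8 concludes.

## 2. Preliminaries

Consider the problem

$$
\inf_{x\in C}\ \lambda(x):=\max_{i\in I}\frac{f_i(x)}{g_i(x)}\qquad\text{s.t.}\quad h_j(x)\le 0,\quad j\in J, \tag{P}
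$$

where $I\neq\emptyset$ and $J$ are disjoint finite sets. Its feasible set is denoted by $X$.

**Assumption 1.** *We have $C=\{x\in\mathbb R^n\mid c_l(x)\le0,\ l\in R\}$, with $R$ finite, possibly empty, and each $c_l$ convex and $C^2$. At every point of $C$ the gradients of the active $c_l$ are linearly independent. The functions $f_i,g_i,h_j$ are $C^2$ on an open convex set $\Omega\supset C$, and $g_i>0$ on $X$.*

Put $A=I\cup J$, and set $f_j=h_j$ and $g_j=0$ for $j\in J$. The parametric function of [3] is

$$
\mathcal F(x,\mu)=\max_{a\in A}\varphi_a(x,\mu),\qquad \varphi_a(x,\mu)=f_a(x)-\mu g_a(x).
$$

Gradients and Hessians of $\varphi_a$ are taken in $x$.

Fix $x^\circ\in\Omega$. For a $C^2$ map $\psi:\Omega\to\mathbb R^A$, let

$$
\|\psi\|=\max_a\Big(|\psi_a(x^\circ)|+\|\nabla\psi_a(x^\circ)\|+\sup_\Omega\|\nabla^2\psi_a\|\Big),\qquad
[\psi](y)=\big(\psi_a(y),\nabla\psi_a(y)\big)_{a\in A}.
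$$

Replacing each $f_a$ by $f_a+\psi_a$ gives a problem $(P_\psi)$, with objective $\lambda_\psi$ and feasible set $X_\psi$. We only consider perturbations for which all $g_i$, $i\in I$, are positive on $X_\psi$.

Let $Q=[-1,1]^{\mathbb N}$ carry the product topology and the product of the uniform probability measures. Given $C^2$ maps $\psi^1,\psi^2,\dots$ with $\sum_q\|\psi^q\|<\infty$, put $\psi_s=\sum_q s_q\psi^q$ for $s\in Q$. The map $s\mapsto\psi_s$ is continuous. We write $(P_s)$ and $X_s$ for the corresponding problem and feasible set.

**Assumption 2.** *The $g_i$ are positive on every $X_s$, and:*

1. *for some $q_0$, the maps $\psi^1,\dots,\psi^{q_0}$ form a basis of the affine maps $\mathbb R^n\to\mathbb R^A$;*
2. *on each compact subset of $\Omega$, every compactly supported $C^\infty$ map can be approximated by linear combinations of the $\psi^q$, uniformly together with its first and second derivatives.*

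For bounded $\Omega$ one can take scaled monomials in each component, which amounts to perturbing Taylor coefficients independently. For general $\Omega$ one can take the affine functions and scaled products of monomials with $e^{-\|x\|^2}$. The scales can be arbitrarily small. The positivity requirement holds if $g_i>0$ on $C$, or if $C$ is compact and the scales are small enough.

The next lemma is a form of the classical Steinhaus argument.

**Lemma 1.** *Let $Z\subset Q$ be Borel and $O\subset Q$ open. Let $Y:O\to\mathbb R^{q_1}$ be continuous, and $C^1$ in the first $q_1$ coordinates. Extend $Y(s)$ by zeros. Then the set of $s\in Z\cap O$ such that $s+Y(s)/m\notin Z$ for all large integers $m$ is null.*

*Proof.* This set is Borel. By Fubini's theorem we may fix all coordinates after the first $q_1$. Suppose that the resulting section has positive Lebesgue measure. It then contains a compact set $D$ of positive measure, lying in a ball where $Y$ is Lipschitz, such that $D_m=(\mathrm{id}+Y/m)(D)$ misses $D$ for all large $m$.

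The bi-Lipschitz constants of $\mathrm{id}+Y/m$ tend to $1$, so $|D\cup D_m|\to2|D|$. But $D\cup D_m$ lies in an $O(1/m)$-neighborhood of $D$, whose measure tends to $|D|$. This is a contradiction. □

## 3. Second order optimality conditions for GFP

We call $x\in X$ *stationary* if there are $\theta\in\mathbb R^A_+$ and $\nu\in\mathbb R^R_+$, with $\sum_a\theta_a=1$, such that

$$
\sum_a\theta_a\nabla\varphi_a(x,\lambda(x))+\sum_l\nu_l\nabla c_l(x)=0,\qquad
\theta_a\varphi_a(x,\lambda(x))=0,\qquad \nu_lc_l(x)=0. \tag{1}
$$

Under Assumption 1, this is the conclusion of Theorem 4 of [3]. In (1), and in the similar equations below, independence of the active $\nabla c_l$ makes the multipliers locally bounded.

Let $\hat x\in X$, $\hat\lambda=\lambda(\hat x)$ and $\hat g_a=g_a(\hat x)$. Define

$$
A_0=\{a\mid\varphi_a(\hat x,\hat\lambda)=0\},\qquad I_0=I\cap A_0\neq\emptyset,\qquad R_0=\{l\mid c_l(\hat x)=0\}.
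$$

Let $G$ be the matrix with rows $\nabla\varphi_a(\hat x,\hat\lambda)$, $a\in A_0$, and $\nabla c_l(\hat x)$, $l\in R_0$. Put $V=\ker G$.

**Definition 1.** The point $\hat x$ is *nondegenerate* if the following two conditions hold.

1. The space $\ker G^\top$ is spanned by one vector $(\hat\theta,\hat\nu)$ with positive entries. We normalize it by $\sum_a\hat\theta_a=1$.
2. The quadratic form of $H=\sum_{A_0}\hat\theta_a\nabla^2\varphi_a(\hat x,\hat\lambda)+\sum_{R_0}\hat\nu_l\nabla^2c_l(\hat x)$ is nonsingular on $V$.

Such a point is stationary, and $\bar g:=\sum_{A_0}\hat\theta_a\hat g_a$ is positive.

To interpret this, write (P) as the minimization of $\mu$ subject to $\varphi_a(x,\mu)\le0$ and $c_l(x)\le0$. At $(\hat x,\hat\lambda)$ this program has independent active gradients, strictly complementary KKT multipliers $(\hat\theta,\hat\nu)/\bar g$, and critical subspace $V\times\{0\}$. The second order conditions [13, Thms. 12.5 and 12.6] give two cases.

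- If $H$ is positive definite on $V$, which includes $V=\{0\}$, then $\hat x$ is a strict local minimizer. We call it a *nondegenerate minimizer*.
- Otherwise $\hat x$ is not a local minimizer, and we call it a *saddle*.

The two following propositions adapt standard facts of nonlinear programming; see [17] for the genericity argument.

**Proposition 1.** *Let $\hat x$ be nondegenerate for $(P_s)$. For $s'$ near $s$, problem $(P_{s'})$ has exactly one stationary point $\hat x(s')$ in a fixed neighborhood of $\hat x$. This point is nondegenerate and of the same type as $\hat x$. The branch $\hat x(\cdot)$ is continuous, and $C^1$ in any finite set of coordinates.*

*Proof.* Absorb $\psi_s$ in the data, and consider the square system in $(x,\mu,\theta,\nu)$

$$
\varphi_a(x,\mu)=0\ \ (a\in A_0),\quad c_l(x)=0\ \ (l\in R_0),\quad
\sum_{A_0}\theta_a\nabla\varphi_a+\sum_{R_0}\nu_l\nabla c_l=0,\quad \sum_{A_0}\theta_a=1. \tag{2}
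$$

At any stationary point whose active multipliers are all positive, the Jacobian of (2) is invertible if and only if the point is nondegenerate. To see this, take $(d,\dot\mu,\dot\theta,\dot\nu)$ in its kernel. Weighting the first two groups of equations by the multipliers gives $\bar g\dot\mu=0$. The kernel is therefore described by

$$
\dot\mu=0,\qquad d\in V,\qquad Hd+G^\top(\dot\theta,\dot\nu)=0,\qquad \textstyle\sum_a\dot\theta_a=0.
$$

Every vector of $V^\perp$ has the form $G^\top(\dot\theta,\dot\nu)$ with $\sum_a\dot\theta_a=0$. This representation is unique exactly when $\ker G^\top$ is a line. The equivalence follows.

The implicit function theorem now gives the branch. Positivity of the multipliers, inactivity of the other constraints and the signature of $H$ on $V$ persist along it.

Finally, consider stationary points of $(P_{s'})$ tending to $\hat x$ as $s'\to s$. Their multipliers are bounded and can only accumulate at $(\hat\theta,\hat\nu)$. These points thus eventually solve the perturbed system (2), and lie on the branch. □

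**Proposition 2.** *For almost every $s\in Q$, all stationary points of $(P_s)$ are nondegenerate.*

*Proof.* Fix $A_0$, $R_0$ and the coordinates $s_q$ with $q>q_0$. Consider (2) for the perturbed data, on the open set where the $\nabla c_l(x)$, $l\in R_0$, are independent.

Its derivative in $(x,\mu,\theta,\nu,s_1,\dots,s_{q_0})$ is onto at every solution. Indeed, $x$ controls the equations $c_l=0$ and $\theta$ controls the last equation. The affine terms prescribe $[\psi](x)$ freely, and so control the remaining equations.

The solutions therefore form a $C^1$ manifold of dimension $q_0$. By Sard's theorem for $C^1$ maps between manifolds of equal dimension, almost every $(s_1,\dots,s_{q_0})$ is a regular value of the projection of this manifold. For these values, the Jacobian of (2) is invertible at every solution.

Now append an equation $\nu_l=0$, or an equation $\theta_a=0$ when $|A_0|\ge2$. The derivative remains onto. The solution manifold has dimension $q_0-1$, so its projection is null.

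The exceptional subsets of $Q$ are projections of $\sigma$-compact sets, hence Borel, and Fubini's theorem shows that they are null. There are finitely many pairs $(A_0,R_0)$. We conclude by the equivalence established in the previous proof. □

## 4. Upper bounding functions

We use upper bounding functions of the form

$$
\mathcal U(x,y)=\max_{a\in A}u_a(x,y,\lambda(y)).
$$

**Assumption 3.** *There is $\sigma>0$ such that, for all $a\in A$, $x,y\in\Omega$ and $\mu\in\mathbb R$:*

- **(B1)** *$u_a(\cdot,y,\mu)-\frac\sigma2\|\cdot\|^2$ is convex;*
- **(B2)** *$u_a(x,y,\mu)\ge\varphi_a(x,\mu)+\frac\sigma2\|x-y\|^2$, with equality when $x=y$;*
- **(B3)** *the restrictions of $(u_a,\nabla_xu_a)$ to $\mu\ge0$ and to $\mu\le0$ have $C^1$ extensions to $\Omega\times\Omega\times\mathbb R$.*

By (B2), $u_a=\varphi_a$ and $\nabla_xu_a=\nabla\varphi_a$ when $x=y$. Hence $\mathcal U(\cdot,y)$ majorizes $\mathcal F(\cdot,\lambda(y))$ and has the same value and directional derivatives at $y$. These are conditions (A1)–(A3) of [3].

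Differentiating the two identities gives, at $x=y$,

$$
\nabla_yu_a=0,\quad \partial_\mu u_a=-g_a,\quad
D_y\nabla_xu_a=\nabla^2\varphi_a-\nabla^2_{xx}u_a,\quad \partial_\mu\nabla_xu_a=-\nabla g_a. \tag{3}
$$

The two one-sided derivatives in (B3) thus agree at the points $(y,y,0)$. Consequently $(u_a,\nabla_xu_a)$ is strictly differentiable at every point $(y,y,\mu)$.

**Example 1.** Suppose that the Hessians of $f_i,g_i,h_j$ have norm at most $L_0$ on $\Omega$, and let $L>L_0$. Then

$$
u_a(x,y,\mu)=\varphi_a(y,\mu)+\langle\nabla\varphi_a(y,\mu),x-y\rangle+\tfrac L2(1+|\mu|)\|x-y\|^2
$$

satisfies Assumption 3 with $\sigma=L-L_0$. This choice gives Algorithms 2 and 3 of [3].

**Example 2.** Let $f_a=f_a^1-f_a^2$ and $g_a=g_a^1-g_a^2$, with convex $C^2$ components. With $\mu_\pm=\max\{\pm\mu,0\}$,

$$
\varphi_a=(f_a^1+\mu_+g_a^2+\mu_-g_a^1)-(f_a^2+\mu_+g_a^1+\mu_-g_a^2).
$$

Linearize the second bracket at $y$ and add $\frac\sigma2\|x-y\|^2$. The result satisfies Assumption 3. It is Example 7 of [3] with a proximal term.

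For $(P_\psi)$ with $\|\psi\|<\sigma$, we use the functions

$$
u_a(x,y,\mu)+\psi_a(y)+\langle\nabla\psi_a(y),x-y\rangle. \tag{4}
$$

They satisfy Assumption 3 with constant $\sigma-\|\psi\|$. In Example 1, (4) is simply the same formula applied to the perturbed data.

For $y\in X$, let $T(y)$ be the unique minimizer of $\mathcal U(\cdot,y)$ on $C$. Define $T_\psi$ in the same way for $(P_\psi)$. Put $\mu=\lambda(y)$, $p=T(y)$ and $t=\mathcal U(p,y)$. The subproblem has multipliers $\theta,\nu\ge0$ with $\sum_a\theta_a=1$, supported on its active constraints $u_a(p,y,\mu)=t$ and $c_l(p)=0$. The function

$$
\Lambda=\sum_a\theta_au_a(\cdot,y,\mu)+\sum_l\nu_lc_l
$$

satisfies $\nabla\Lambda(p)=0$ and $\Lambda(p)=t$. Strong convexity gives

$$
-t\ge S+\tfrac\sigma2\|p-y\|^2,\qquad
S:=-\Lambda(y)=\sum_a\theta_a|\varphi_a(y,\mu)|+\sum_l\nu_l|c_l(y)|. \tag{5}
$$

**Proposition 3.** *With this notation:*

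1. *$p\in X$, $h_j(p)\le t\le0$ for $j\in J$, and $\lambda(p)\le\lambda(y)+t/\max_ig_i(p)$;*
2. *the conditions $t=0$, $p=y$ and "$y$ is stationary" are equivalent;*
3. *$T_\psi(y)$ is continuous in $(y,\psi)$, for $y\in X_\psi$.*

*Proof.* Item 1 follows from $\varphi_a(p,\mu)\le t\le\mathcal U(y,y)=0$. For Item 2, use (5), and note that the optimality conditions of the convex subproblem at $x=y$ are exactly (1). For Item 3, uniform strong convexity makes the minimizers locally bounded. Each of their cluster points solves the limiting subproblem, whose solution is unique. □

The next estimate is of a type due to Robinson [15]. It does not require unique multipliers.

**Lemma 2.** *For each $y\in X$ there is $c>0$ such that, for $(y',\psi)$ near $(y,0)$ with $y'\in X_\psi$,*

$$
\|T_\psi(y')-T(y)\|\le c\big(\|y'-y\|+\|[\psi](y)\|\big).
$$

*Proof.* Let $\varepsilon$ be the sum in parentheses, and let $\bar u_a=u_a(\cdot,y,\lambda(y))$. Primes will mark the perturbed subproblem. Its functions differ from the $\bar u_a$ by $O(\varepsilon)$ in $C^1$ near $p$.

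Suppose that the estimate fails. Along some sequence, $d=p'-p$ is then nonzero, $d\to0$ and $\varepsilon=o(\|d\|)$. We may assume that the multipliers $(\theta',\nu')$ converge and have a fixed support. The constraints in this support are active at $p'$, and hence at $p$. On the support we therefore have

$$
\langle\nabla\bar u_a(p),d\rangle-(t'-t)=o(\|d\|),\qquad \langle\nabla c_l(p),d\rangle=o(\|d\|). \tag{6}
$$

The unperturbed multipliers that vanish off this support form a polyhedron. It is nonempty, because it contains the limit of $(\theta',\nu')$. The pair $(\theta',\nu')$ violates its defining system by $O(\|d\|)$. Hoffman's bound [8] says that the distance to the solution set of a fixed consistent system of linear equations and inequalities is at most a constant times the violation. So there are multipliers $(\theta,\nu)$ in the polyhedron within $O(\|d\|)$ of $(\theta',\nu')$.

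Let $\bar\Lambda=\sum_a\theta'_a\bar u_a+\sum_l\nu'_lc_l$. Since $\sum_a(\theta'_a-\theta_a)=0$, (6) gives

$$
\langle\nabla\bar\Lambda(p),d\rangle=\sum_a(\theta_a'-\theta_a)\langle\nabla\bar u_a(p),d\rangle+\sum_l(\nu_l'-\nu_l)\langle\nabla c_l(p),d\rangle=o(\|d\|^2).
$$

Also $\nabla\bar\Lambda(p')=O(\varepsilon)$. Hence $\sigma\|d\|^2\le\langle\nabla\bar\Lambda(p')-\nabla\bar\Lambda(p),d\rangle=o(\|d\|^2)$, which is impossible. □

## 5. The algorithm near a nondegenerate point

**Algorithm 1** (from [3]).

0. Take $x^0\in X$ and $k=0$.
1. Compute the minimizer $x^{k+1}=T(x^k)$ of $\mathcal U(\cdot,x^k)$ on $C$.
2. Stop if $\mathcal U(x^{k+1},x^k)=0$. Otherwise increase $k$ and repeat Step 1.

If the algorithm stops, we continue the sequence as a constant.

**Proposition 4.** *Every cluster point $\hat x$ of $\{x^k\}$ is stationary. If $\hat x$ is nondegenerate, then $x^k\to\hat x$.*

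*Proof.* The values $\lambda(x^k)$ decrease to $\lambda(\hat x)$. Continuity gives $\lambda(T(\hat x))=\lambda(\hat x)$, so $\hat x$ is stationary by Proposition 3.

If $\hat x$ is nondegenerate, Proposition 1 gives a closed ball around it containing no other cluster point. Suppose that the sequence leaves this ball infinitely often. The iterates just before the exits tend to $\hat x$, and so do their images under $T$. This is a contradiction. □

For the rest of this section, $\hat x$ is nondegenerate. Put

$$
B=\sum_{A_0}\hat\theta_a\nabla^2_{xx}u_a(\hat x,\hat x,\hat\lambda)+\sum_{R_0}\hat\nu_l\nabla^2c_l(\hat x).
$$

Both $B$ and $B-H$ are positive definite, by (B1) and (B2). Define

$$
\tau=\max_{0\ne e\in V}\frac{\langle(B-H)e,e\rangle}{\langle Be,e\rangle},\qquad
\kappa=1-\frac{\bar g}{\max_{i\in I_0}\hat g_i},\qquad
\beta=\sum_{j\in J\cap A_0}\hat\theta_j, \tag{7}
$$

with $\tau=0$ if $V=\{0\}$. Then $\tau<1$ at a minimizer and $\tau>1$ at a saddle. Moreover $0\le\beta\le\kappa<1$, and $\beta=\kappa$ when the $\hat g_i$, $i\in I_0$, are equal.

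Let $\|d\|_B^2=\langle Bd,d\rangle$, and let $\Pi$ be the $B$-orthogonal projection onto $V$. The operator $Me=e-\Pi B^{-1}He$ on $V$ is self-adjoint for this inner product. If $V\neq\{0\}$, its eigenvalues are positive and the largest is $\tau$.

### 5.1. Comparison of two steps

For $y\in X$ and $y'\in X_\psi$, write

$$
\delta=y'-y,\qquad \delta^+=T_\psi(y')-T(y),\qquad \delta\mu=\lambda_\psi(y')-\lambda(y).
$$

Let $z=(z^0,z^1)=[\psi](y)$, where $z^0$ collects the values and $z^1$ the gradients. Put $\varepsilon=\|\delta\|+\|z\|$. The symbols $O$ and $o$ refer to $(y,y',\psi)\to(\hat x,\hat x,0)$. Let $v$ be the vector with entries $\hat g_a-\bar g$ on $A_0$ and $0$ on $R_0$.

**Lemma 3.** *The following hold for $(y,y',\psi)$ near $(\hat x,\hat x,0)$.*

1. *Both subproblems have active sets $A_0$ and $R_0$, and their multipliers tend to $(\hat\theta,\hat\nu)$.*
2. *If $i$ attains the maximum in $\lambda(y)$ and $i'$ attains it in $\lambda_\psi(y')$, then $i,i'\in I_0$ and*
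$$
|\delta\mu|\le\max\big\{|(G\delta)_i|/\hat g_i,\ |(G\delta)_{i'}|/\hat g_{i'}\big\}+O(\|z^0\|)+o(\varepsilon). \tag{8}
$$
3. *We have*
$$
G\delta^+=v\,\delta\mu+O(\|z^0\|)+o(\varepsilon), \tag{9}
$$
$$
\Pi\delta^+=M\Pi\delta-\Pi B^{-1}\sum_{A_0}\hat\theta_az_a^1+O(\|G\delta\|+\|z^0\|)+o(\varepsilon). \tag{10}
$$

*Proof.* (1) The solutions of the subproblems tend to $\hat x$ and their values tend to $0$. Indices outside $A_0$ and $R_0$ are therefore inactive. The multipliers are bounded and can only accumulate at $(\hat\theta,\hat\nu)$. They are eventually positive on $A_0$ and $R_0$, so these indices are active.

(2) By continuity, $i,i'\in I_0$. The number $\delta\mu$ lies between the increments of the ratios $i$ and $i'$. For $i\in I_0$, we have $\nabla(f_i/g_i)(\hat x)=\nabla\varphi_i(\hat x,\hat\lambda)/\hat g_i$. Moreover $[\psi](y')=z+O(\|\psi\|\|\delta\|)=z+o(\varepsilon)$. This gives (8).

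(3) Subtract the optimality systems of the two subproblems. Strict differentiability and (3) give

$$
\begin{aligned}
B\delta^++G^\top(\delta\theta,\delta\nu)&=(B-H)\delta+\delta\mu\sum_{A_0}\hat\theta_a\nabla g_a(\hat x)-\sum_{A_0}\hat\theta_az_a^1+o(\varepsilon'),\\
(G\delta^+)_a-\delta t&=\hat g_a\,\delta\mu-z_a^0+o(\varepsilon')\qquad(a\in A_0),\\
(G\delta^+)_l&=o(\varepsilon')\qquad(l\in R_0),\qquad\qquad \textstyle\sum_a\delta\theta_a=0,
\end{aligned}
$$

where $\varepsilon'=\varepsilon+\|(\delta^+,\delta t,\delta\theta,\delta\nu)\|$.

The linear map on the left is injective. In its kernel, weighting by $(\hat\theta,\hat\nu)$ gives $\delta t=0$. Then $\delta^+\in V$ and $\langle B\delta^+,\delta^+\rangle=0$. Finally $(\delta\theta,\delta\nu)=0$ by Definition 1. It follows that $\varepsilon'=O(\varepsilon)$.

The same weighting now gives $\delta t=-\bar g\,\delta\mu+O(\|z^0\|)+o(\varepsilon)$, and (9) follows. To get (10), apply $\Pi B^{-1}$ to the first equation. Then use $\Pi B^{-1}G^\top=0$, $\delta-\Pi\delta=O(\|G\delta\|)$ and (8). □

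### 5.2. The ratios that determine the parameter

By (9), ratio $i$ multiplies an error in the parameter by $1-\bar g/\hat g_i$. This number is very negative when $\hat g_i$ is small.

Call $i\in I_0$ *good* if $\bar g/\hat g_i\le1$ or $\bar g/\hat g_i<1+\tau$. An index with the largest $\hat g_i$ is good. Put

$$
\kappa_1=\max_{i\text{ good}}|1-\bar g/\hat g_i|.
$$

Then $\kappa_1\le\max\{\kappa,\tau\}$, and $\kappa_1<\tau$ whenever $\kappa<\tau$. A feasible point of (P) or $(P_\psi)$ is *good* if some good index attains the maximum of the ratios there. In particular, $\hat x$ is good.

**Lemma 4.** *If $y\in X_\psi$ and $(y,\psi)$ is close enough to $(\hat x,0)$, then $T_\psi(y)$ is good.*

*Proof.* Suppose that this fails along a sequence $(y,\psi)\to(\hat x,0)$. In this proof $\lambda$, $\varphi_a$ and $u_a$ denote the perturbed functions. Put $\mu=\lambda(y)$, $p=T_\psi(y)$ and $d=p-y$.

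If $d=0$, then $t=0$. By Lemma 3(1), every index of $I_0$ then attains the maximum at $p$, and $p$ is good. So $d\ne0$. Passing to a subsequence, we may assume that a fixed $i\in I_0$ attains the maximum at $p$. We show that $i$ is good.

Let $\Delta=\mu-\lambda(p)>0$ and $E_a=u_a(p,y,\mu)-\varphi_a(p,\mu)$. For $a\in A_0$, we have $u_a(p,y,\mu)=t$ and $\varphi_a(p,\lambda(p))\le0$. Hence

$$
\Delta\,g_a(p)\le|t|+E_a,\qquad\text{with equality for }a=i. \tag{11}
$$

Taylor's formula and (B2) give

$$
\sum_{A_0}\hat\theta_aE_a=\tfrac12\langle(B-H)d,d\rangle+o(\|d\|^2),\qquad E_i\ge\big(\tfrac\sigma2-o(1)\big)\|d\|^2.
$$

Average (11) with the weights $\hat\theta_a$, and divide by the equality for $i$:

$$
\frac{\bar g}{\hat g_i}+o(1)\le\frac{|t|+\frac12\langle(B-H)d,d\rangle+o(\|d\|^2)}{|t|+(\frac\sigma2-o(1))\|d\|^2}. \tag{12}
$$

If $|t|/\|d\|^2$ is unbounded, (12) gives $\bar g/\hat g_i\le1$.

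Otherwise we may assume that $|t|/\|d\|^2\to\omega$ and $d/\|d\|\to e$. The active multipliers stay away from $0$. By (5), the values $\varphi_a(y,\mu)$, $a\in A_0$, and $c_l(y)$, $l\in R_0$, are therefore $O(\|d\|^2)$. Expanding $u_a(p,y,\mu)=t$ and $c_l(p)=0$ about $y$ gives $Ge=0$, that is, $e\in V$.

Expanding $\Lambda$ about $p$ gives $|t|=S+\frac12\langle Bd,d\rangle+o(\|d\|^2)$. Thus $\omega\ge\frac12\langle Be,e\rangle$, and (7) yields $\frac12\langle(B-H)e,e\rangle\le\tau\omega$. From (12),

$$
\frac{\bar g}{\hat g_i}\le\frac{(1+\tau)\,\omega}{\omega+\sigma/2}<1+\tau .
$$

In both cases $i$ is good, which is a contradiction. □

**Lemma 5.** *For each $\eta>0$ there are a seminorm $N$ with kernel $V$ and a constant $c$ with the following property. Put $\|d\|_*=\|\Pi d\|_B+N(d)$. If $y$ and $y'$ are good and $(y,y',\psi)$ is close enough to $(\hat x,\hat x,0)$, then*

$$
N(\delta^+)\le\kappa_1N(\delta)+\eta\|\delta\|_*+c\|z\|,\qquad
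\|\Pi\delta^+-M\Pi\delta\|_B\le\eta\|\delta\|_*+c\|z\|. \tag{13}
$$

*Proof.* Choose $\eta'>0$ with $\eta'\|v\|\le\eta/2$, and let

$$
N_0(d)=\max\Big\{\max_{i\text{ good}}|(Gd)_i|/\hat g_i,\ \eta'\|Gd\|\Big\}.
$$

Since both points are good, (8) gives $|\delta\mu|\le N_0(\delta)+O(\|z\|)+o(\varepsilon)$. By (9),

$$
N_0(\delta^+)\le\max\{\kappa_1,\eta/2\}\,N_0(\delta)+O(\|z\|)+o(\varepsilon).
$$

Take $N=\Gamma N_0$, with $\Gamma$ so large that the term $O(\|G\delta\|)$ in (10) is at most $\frac\eta2N(\delta)$. Shrinking the neighborhood absorbs the terms $o(\varepsilon)$. □

### 5.3. Rate of convergence

**Proposition 5.** *Let $x^k$ converge to a nondegenerate minimizer $\hat x$, and put $\rho=\limsup_k\|x^k-\hat x\|^{1/k}$. Then $\rho\le\max\{\kappa,\tau\}<1$. If $h_j(x^0)<0$ for all $j\in J$, then also $\rho\ge\beta$.*

*Proof.* Late iterates are good by Lemma 4. Adding the inequalities (13) gives

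$$
\|\delta^+\|_*\le(\max\{\kappa,\tau\}+2\eta)\|\delta\|_*+2c\|z\|. \tag{14}
$$

Take $y=\hat x$, $y'=x^k$ and $\psi=0$. Since $\eta$ is arbitrary, the upper bound follows.

For the lower bound we may assume $\beta>0$. Then some $h_j$ vanishes at $\hat x$. Let $t_k=\mathcal U(x^{k+1},x^k)$. By Proposition 3, all iterates satisfy $h_j(x^k)<0$. None of them equals $\hat x$, so $t_k<0$ for every $k$.

Using (5), Lemma 3(1) and Proposition 3(1), we get $|t_{k+1}|\ge(\beta-o(1))|t_k|$. Finally, $|t_k|\le|h_j(x^{k+1})|=O(\|x^{k+1}-\hat x\|)$. □

## 6. Convergence to strict local minimizers

### 6.1. Perturbing one step

A *rational combination* is a finite linear combination $b$ of the $\psi^q$ with rational coefficients. We write $b_x$ for $b$ minus its first order Taylor polynomial at $x$.

Let $x^k(\psi)$ be the iterates for $(P_\psi)$, started at the same point $x^0$. Statements about them concern those $\psi$ for which they are defined.

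**Proposition 6.** *Let $x^k$ converge to a nondegenerate point $\hat x$ at which $\kappa<\tau$.*

1. *Suppose that the sequence is eventually constant. Then there are $K$ with $x^{K+1}=x^K$, and a rational combination $b$, such that $x^{K+1}(\alpha b)\ne x^K(\alpha b)$ for all small $\alpha>0$.*
2. *Suppose that it is not eventually constant, and that $\|x^k-\hat x\|=O(\vartheta^k)$ with $0<\vartheta<\tau$. Then there are an open ball $W$ with rational center and radius, an index $K$ with $x^k\in W$ for all $k\ge K$, and a rational combination $b$, with the following property. For all small $\alpha>0$, the two conditions*
$$
x^k(\alpha b_{\hat x})\in W\ \text{ for all }k\ge K,\qquad \|x^k(\alpha b_{\hat x})-\hat x\|=O(\vartheta^k)
$$
*cannot both hold.*

*Proof.* **Step 1: an invariant cone.** Since $\tau>0$, we have $V\neq\{0\}$. Let $\Pi_1$ be the $B$-orthogonal projection onto the eigenspace of $M$ for $\tau$. Put

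$$
\xi(d)=\|\Pi_1d\|_B,\qquad \zeta(d)=\|(\Pi-\Pi_1)d\|_B+N(d).
$$

Let $\tau_0<\tau$ bound $\kappa_1$ and the other eigenvalues of $M$. In Lemma 5, choose $\eta$ with $\tau_0+9\eta\le\tau$. In case 2, require also $\vartheta<\tau-3\eta$.

Write $\xi,\zeta$ for the values at $\delta$, and $\xi^+,\zeta^+$ for those at $\delta^+$. For good points, (13) gives

$$
\xi^+\ge\tau\xi-\eta(\xi+\zeta)-c\|z\|,\qquad \zeta^+\le\tau_0\zeta+2\eta(\xi+\zeta)+2c\|z\|.
$$

Consequently,

$$
\zeta\le\xi\ \text{ and }\ c\|z\|\le\eta\xi\quad\Longrightarrow\quad \xi^+\ge(\tau-3\eta)\xi\ge\zeta^+. \tag{15}
$$

**Step 2: entering the cone.** Take $e\in V$ with $Me=\tau e$ and $\|e\|_B=1$. Let $z^*=(0,-Be)_{a\in A}$. Suppose that

$$
\|\delta\|\le\varepsilon_0\alpha,\qquad \|z-\alpha z^*\|\le\varepsilon_0\alpha. \tag{16}
$$

The map $d\mapsto(\Pi d,Gd)$ is injective, so (8)–(10) give $\|\delta^+-\alpha e\|\le(O(\varepsilon_0)+o(1))\alpha$.

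We can therefore fix $\varepsilon_0>0$ and a rational ball $W\ni\hat x$ such that, for $y,y'\in W$ and small $\|\psi\|$, (16) implies

$$
\xi^+\ge\alpha/2\ge\zeta^+,\qquad \xi<\alpha/2. \tag{17}
$$

We take $W$ small enough for Lemmas 4 and 5 to apply as well.

**Step 3: choice of the perturbation.** In case 1, let $K$ be the first index with $x^K=\hat x$. Take a compactly supported smooth map $b^*$ with $[b^*](x^K)=z^*$ that vanishes near $x^0,\dots,x^{K-1}$. Given $\varepsilon_1>0$, Assumption 2 provides a rational combination $b$ such that $\tilde b=b$ satisfies

$$
\|[\tilde b-b^*](x^k)\|\le\varepsilon_1\qquad(k\le K).
$$

In case 2, choose $K$ with $x^k\in W$ for all $k\ge K$. The values $\lambda(x^k)$ decrease strictly, so $x^K$ is at positive distance from $\hat x$ and from the set of the other iterates. Take $b^*$ with $[b^*](x^K)=z^*$ that vanishes near all these points.

Approximate $b^*$ by a rational combination $b$ on the closed convex hull of the sequence, and let $\tilde b=b_{\hat x}$. The map $\tilde b-b^*$ vanishes to first order at $\hat x$, and its Hessian on the hull is as small as we wish. Since $\|x^k-\hat x\|=O(\vartheta^k)$, we can arrange

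$$
\|[\tilde b-b^*](x^k)\|\le\varepsilon_1\vartheta^k\qquad\text{for all }k. \tag{18}
$$

**Step 4: comparison of the sequences.** Let $\delta_k=x^k(\alpha\tilde b)-x^k$, so that $\delta_0=0$. Apply Lemma 2 at $x^0,\dots,x^{K-1}$. For small $\alpha$ this gives $\|\delta_K\|\le c_K\varepsilon_1\alpha$, where $c_K$ does not depend on $b$.

If $\varepsilon_1$ is small enough, (16) holds at step $K$. By (17),

$$
\xi(\delta_{K+1})\ge\alpha/2\ge\zeta(\delta_{K+1}),\qquad \delta_{K+1}\neq\delta_K .
$$

This proves case 1.

In case 2, take $\varepsilon_1$ so small that also $c\,\varepsilon_1\vartheta^{K+1}\le\eta/2$. Suppose that the perturbed sequence stays in $W$ from step $K$ on. By Lemma 4, both sequences are good from step $K+1$ on. At each step $k>K$, (18) gives $\|z\|\le\alpha\varepsilon_1\vartheta^k$. Induction with (15) then yields

$$
\xi(\delta_k)\ge\tfrac\alpha2(\tau-3\eta)^{k-K-1}\qquad(k>K).
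$$

Since $\tau-3\eta>\vartheta$, the differences $\delta_k$ are not $O(\vartheta^k)$. □

### 6.2. The main theorem

**Theorem 1.** *Let Assumptions 1–3 hold, with $\sum_q\|\psi^q\|<\sigma$, and fix any $x^0\in C$. The following holds for almost every $s\in Q$.*

*Suppose that $x^0\in X_s$, and that the sequence generated by Algorithm 1 for $(P_s)$, with the upper bounding functions (4), has a cluster point $\hat x$. Then:*

1. *The whole sequence converges to $\hat x$, and $\hat x$ is a nondegenerate minimizer of $(P_s)$. In particular, it is a strict local minimizer and a KKT point with strict complementarity.*
2. *With $\beta,\kappa,\tau$ given by (7) for $(P_s)$, the factor $\rho=\limsup_k\|x^k-\hat x\|^{1/k}$ satisfies*
$$
\beta\le\rho\le\max\{\kappa,\tau\}<1.
$$
3. *We have $\rho=\max\{\kappa,\tau\}$ if $\tau>\kappa$. The same equality holds if the active ratios have equal denominators at $\hat x$, in particular if only one ratio is active.*

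*Proof.* Write $x^k(s)$ for the iterates. They are continuous on the closed set $\{s\mid x^0\in X_s\}$.

Consider the set of pairs $(s,\hat x)$ such that $\hat x$ is nondegenerate for $(P_s)$. The graphs given by Proposition 1 are relatively open in this set. By second countability, countably many branches $\hat x(\cdot):O\to\mathbb R^n$ cover it.

We apply Lemma 1 to two countable families. The first consists of the sets

$$
Z_K=\{s\mid x^0\in X_s,\ x^{K+1}(s)=x^K(s)\}.
$$

Each is paired with every constant field $Y$ equal to the coefficient vector of a rational combination.

The second consists of the Borel sets

$$
Z=\Big\{s\in O\ \Big|\ x^0\in X_s,\ \ x^k(s)\in W\ \ (k\ge K),\ \ \sup_k\vartheta^{-k}\|x^k(s)-\hat x(s)\|<\infty\Big\},
$$

indexed by a branch, a rational ball $W$, an integer $K$ and a rational $\vartheta>0$. Each is paired with the fields $Y(s)$ giving the coefficients of $b_{\hat x(s)}$, for all rational combinations $b$. The Taylor polynomial is expanded here in the basis $\psi^1,\dots,\psi^{q_0}$. These fields have the required regularity, by Proposition 1 and because $b$ is $C^2$.

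Discard all the null sets supplied by Lemma 1, and the null set of Proposition 2. Discard also those $s$ for which some perturbed $h_j$ vanishes at $x^0$. They form a null set by Assumption 2(1).

Let $s$ be a remaining parameter, and let $\hat x$ be a cluster point. By Proposition 4, $\hat x$ is stationary, hence nondegenerate, and $x^k(s)\to\hat x$. We claim that

$$
\text{if }\kappa<\tau,\text{ there is no rational }\vartheta\in(0,\tau)\text{ with }\|x^k(s)-\hat x\|=O(\vartheta^k). \tag{19}
$$

Suppose otherwise, and apply Proposition 6 with $(P_s)$ as the unperturbed problem.

In case 1 of that proposition, $s\in Z_K$, while $s+Y/m\notin Z_K$ for all large $m$. So $s$ was discarded.

In case 2, choose a branch through $(s,\hat x)$. Then $s$ lies in the corresponding set $Z$. Put $s_m=s+Y(s)/m$. The perturbation $b_{\hat x}/m$ vanishes to first order at $\hat x$, so $\hat x$ remains stationary. By the uniqueness in Proposition 1, $\hat x(s_m)=\hat x$ whenever $m$ is large and $s_m\in O$. Proposition 6 then gives $s_m\notin Z$ for all large $m$. Again $s$ was discarded. This proves (19).

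If $\hat x$ were a saddle, we would have $\kappa<1<\tau$, and $\vartheta=1$ would contradict (19). This proves Item 1. Item 2 now follows from Proposition 5.

If $\tau>\kappa$, (19) gives $\rho\ge\tau$, hence $\rho=\tau$. If $\tau\le\kappa$ and the active denominators are equal, then $\beta=\kappa$, and Item 2 gives $\rho=\kappa$. □

**Corollary 1.** *Assume in addition that $C$ is compact. Call $(s,x^0)$ successful if $x^0\in X_s$ and the sequence converges to a nondegenerate minimizer of $(P_s)$.*

1. *If $x^0\in X_s$ for all $s$, the successful $s$ form an open dense subset of $Q$ of probability one.*
2. *For almost every $s$, the successful $x^0$ form a relatively open subset of $X_s$ whose complement in $X_s$ is Lebesgue null.*

*Proof.* We first show that success is an open condition among feasible pairs. Absorb the perturbation of a successful pair in the data, and let $\hat x$ be the limit. Use (14) with $y=\hat x$ and $\max\{\kappa,\tau\}+2\eta<1$. Together with Lemma 4, it shows that for small $\|\psi\|$ the good points of a small $\|\cdot\|_*$-ball around $\hat x$ are mapped to good points of that ball.

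By continuity and Lemma 4, the sequences of nearby pairs reach a good point of the ball, and so remain in it. By Propositions 1 and 4, they converge to nondegenerate minimizers.

Cluster points exist because $C$ is compact. Item 1 follows from Theorem 1, since nonempty open subsets of $Q$ have positive measure. Item 2 follows from Theorem 1 and Fubini's theorem. □

### 6.3. Problems with Lipschitz gradients

**Corollary 2.** *Let Assumptions 1 and 2 hold. Suppose that $f_i,g_i,h_j$ have $L_0$-Lipschitz gradients on $\Omega$, and let $L>L_0+\sum_q\|\psi^q\|$. Then Theorem 1 holds for the sequential quadratic method, Algorithm 2 of [3], applied to $(P_s)$ with the constant $L$. When $C=\mathbb R^n$, it also holds for the constrained gradient method, Algorithm 3 of [3].*

*Proof.* Both algorithms compute $T_{\psi_s}$ for the functions of Example 1, where $\sigma=L-L_0$. □

## 7. Two counterexamples

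**Example 3** (a random start does not replace the perturbation). Let $C=\mathbb R^2$ and take a single ratio, with

$$
f(x)=(x_2-1)^2-\tfrac12x_1^2,\qquad g=1,\qquad h_\pm(x)=\pm x_1-x_2 .
$$

Use Example 1 with any $L>2$, and put $L_y=L(1+|f(y)|)$.

For $y\in X$ near $0$, the function $|x_1|-x_2+\frac{L_y}2\|x-y\|^2$ lies below $\mathcal U(\cdot,y)$ and is minimized at $p=(0,y_2+1/L_y)$. At $p$, the linearized objective is close to $-2/L_y$, whereas $|p_1|-p_2$ is close to $-1/L_y$. The two functions thus agree at $p$, and $T(y)=p$.

By symmetry and uniqueness, all later iterates lie on the axis $x_1=0$. They are bounded, because $f$ is coercive on $X$. The only stationary point on this axis is the saddle $(0,1)$. Hence the algorithm converges to a saddle from a set of starting points with nonempty interior.

**Example 4** (affine perturbations are not enough). Let $e_1,\dots,e_{10}$ be the unit vectors of $\mathbb R^2$ with angles

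$$
315^\circ,\ 270^\circ,\ 225^\circ,\ 180^\circ,\ 180^\circ,\ 180^\circ,\ 135^\circ,\ 90^\circ,\ 45^\circ,\ 0^\circ .
$$

Their sum is $(-2,0)$, and consecutive ones are less than $0.8$ apart. For $1\le k\le9$, a multiple of a reflection gives a symmetric matrix $H_k$ with $\|H_k\|\le0.8$ and $(\mathrm{Id}-H_k)e_{k+1}=e_k$. Put $H_0=0$.

Choose a smooth symmetric matrix function $H(w)$ of norm at most $0.8$ such that:

- $H(w)=H_k$ near $w=2^{-k}$, for $0\le k\le9$;
- $H(w)=0$ for $w\ge1$;
- $H(w)=\operatorname{diag}(-\frac12,\frac12)$ for $w\le\frac32\,2^{-10}$.

For $x=(u,w)\in\mathbb R^2\times\mathbb R$, let $f(x)=\frac14w^2+\frac12\langle H(w)u,u\rangle$, with $g=1$ and $J=\emptyset$. Take $C=\{\|u\|^2\le r^2\}$ and $\Omega=\{\|u\|<2r\}$, where $r$ is so small that $\|\nabla^2f\|\le0.9$ on $\Omega$. The linearization of $f-\mu$ plus $\frac12\|x-y\|^2$ satisfies Assumption 3. Algorithm 1 is then the projected gradient method with unit step.

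Start at $(0,0,1)$, and add to $f$ any affine function with small gradient $(\gamma,\gamma_3)\in\mathbb R^2\times\mathbb R$. Then $w^{k+1}=\frac12w^k-\gamma_3$, and $u^{k+1}=(\mathrm{Id}-H_k)u^k-\gamma$ for $k\le9$. Telescoping gives

$$
u^{10}_1=\langle e_{10},u^{10}\rangle=-\sum_{k=1}^{10}\langle e_k,\gamma\rangle=2\gamma_1 .
$$

From then on $u_1^{k+1}=\frac32u_1^k-\gamma_1=2\gamma_1$, and the other two coordinates converge. Throughout, $u^k=O(\|\gamma\|)$, so the projection is inactive. The limit has Hessian $\operatorname{diag}(-\frac12,\frac12,\frac12)$.

The method thus converges to a saddle for every small affine perturbation. Assumption 2(2) cannot be dropped from Theorem 1.

## 8. Conclusion

### 8.1. Summary of the results

Under Assumptions 1–3, and for almost every small perturbation of the data, the first order conclusion of [3] improves to linear convergence to a strict local minimizer whenever a cluster point exists. The starting point can be prescribed, and the algorithm is unchanged. The bound on the rate has two parts: $\kappa$ comes from the update of the parameter, and $\tau$ from the curvature of the majorants.

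### 8.2. Comments on the hypotheses

Theorem 1 does not cover all the nonsmooth data and upper bounding functions allowed in [3]. Examples 3 and 4 show that some problems must be excluded and that affine perturbations do not suffice. We do not know whether a fixed finite-dimensional family of perturbations would suffice. When $\tau\le\kappa$ and the active denominators differ, we have proved only $\beta\le\rho\le\kappa$.

## References

[1] J. Bolte and E. Pauwels, Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. *Math. Oper. Res.* **41** (2016) 442–465.

[2] R.I. Boţ, M.N. Dao and G. Li, Extrapolated proximal subgradient algorithms for nonconvex and nonsmooth fractional programs. *Math. Oper. Res.* **47** (2022) 2415–2443.

[3] K. Boufi, A. Fadil and A. Roubi, Successive upper approximation methods for generalized fractional programs. *RAIRO-Oper. Res.* **58** (2024) 3119–3142.

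[4] R.W. Chaney, On the Pironneau–Polak method of centers. *J. Optim. Theory Appl.* **20** (1976) 269–295.

[5] J.-P. Crouzeix, J.A. Ferland and S. Schaible, An algorithm for generalized fractional programs. *J. Optim. Theory Appl.* **47** (1985) 35–49.

[6] D. Davis and D. Drusvyatskiy, Proximal methods avoid active strict saddles of weakly convex functions. *Found. Comput. Math.* **22** (2022) 561–606.

[7] D. Davis, D. Drusvyatskiy and L. Jiang, Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832.

[8] A.J. Hoffman, On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49** (1952) 263–265.

[9] B.R. Hunt, T. Sauer and J.A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* **27** (1992) 217–238.

[10] A. Katok and B. Hasselblatt, Introduction to the Modern Theory of Dynamical Systems. Cambridge University Press (1995).

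[11] J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points. *Math. Program.* **176** (2019) 311–337.

[12] A.-A. Muşat and N. Boumal, Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804.

[13] J. Nocedal and S.J. Wright, Numerical Optimization, 2nd edition. Springer, New York (2006).

[14] O. Pironneau and E. Polak, On the rate of convergence of certain methods of centers. *Math. Program.* **2** (1972) 230–257.

[15] S.M. Robinson, Generalized equations and their solutions, Part II: applications to nonlinear programming. *Math. Program. Stud.* **19** (1982) 200–221.

[16] A. Roubi, Method of centers for generalized fractional programming. *J. Optim. Theory Appl.* **107** (2000) 123–143.

[17] J.E. Spingarn and R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* **4** (1979) 425–430.

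[18] Hybrid active-set proximal algorithms for computing $d$-stationary points of structured nonsmooth fractional programs. arXiv:2612.16364.

[19] Strict saddle avoidance and escape times in sparse optimization without strict complementarity. arXiv:2612.49702.
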